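# Least Squares as Maximum Likelihood without Homogeneity: A Yamabe Theorem for Truncated Gaussian Errors of Small Variance

Claude

*Autonomous unpublished manuscript*

**Abstract** On a homogeneous Riemannian manifold, least-squares geodesic regression is maximum likelihood estimation under Gaussian errors, because the normalizing factor of the density does not depend on its center. This paper shows that, at a known and sufficiently small noise level, a conformal change of the metric can take the place of symmetry. Two main results are established, both in dimension at least three. First, for Gaussian errors truncated outside a fixed small ball, the normalizing factor can be made exactly constant in every conformal class on a closed manifold of dimension at most 7, or of dimension at most 24 if it is spin. In any dimension this holds for every class with nonpositive Yamabe constant, and hence for some class on every closed manifold. Least squares and maximum likelihood then coincide among geodesics close to the data. Second, every nondegenerate metric of constant scalar curvature on a closed manifold is a limit of such metrics as the noise tends to zero. If it is negatively curved, the same holds on the universal cover with no truncation and no restriction on the geodesics. The conformal factor depends on the noise level.

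**Keywords** Geodesic regression · Maximum likelihood · Yamabe problem · Manifold statistics

## 1 Introduction

The classical justification of least squares is that it maximizes a Gaussian likelihood. For data on a Riemannian manifold, both sides of this statement still make sense. One can minimize a sum of squared geodesic distances, and one can use a density proportional to $\exp(-d(\mu,y)^2/2\sigma^2)$ as a model for the errors. The two procedures need not agree, however, because the normalizing factor of the density may vary with $\mu$.

Fletcher (2013) proved that they agree for geodesic regression on symmetric spaces. His argument moves the density by isometries, and he remarked that it breaks down without homogeneity. He also asked whether his theory extends to more general manifolds. Gaussian densities of this kind go back to Pennec (2006). Their likelihood theory has been developed for positive-definite matrices (Said et al. 2017), homogeneous Hadamard manifolds (Said 2021), and general homogeneous spaces (Chen et al. 2026). In each of these works a transitive group of isometries makes the normalizing factor constant.

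In geometry, requiring the untruncated factor to be constant for all $\sigma$ amounts to requiring that the volume of a ball depend only on its radius. The local form of that condition was studied by Kowalski and Vanhecke (1982). It imposes infinitely many equations on the curvature. At one fixed $\sigma$, by contrast, there is a single nonlocal scalar equation, and a conformal factor supplies one unknown function.

The purpose of this paper is to solve that equation. We call its solutions *balanced* metrics, by analogy with the theorem of Donaldson (2001), in which Kähler metrics of constant scalar curvature are limits of metrics with constant Bergman density. Our equation likewise tends to the constant scalar curvature equation as $\sigma\to0$. We show that for small $\sigma$ and truncated errors it is solvable in every conformal class of a closed manifold of dimension 3 to 7, and in many classes in higher dimensions (Theorem 1). On the universal covers of closed negatively curved manifolds of constant scalar curvature, truncation is unnecessary (Theorem 2). This gives manifolds with discrete isometry group on which the maximum likelihood theorem of Fletcher (2013) holds for all data. We know of no earlier existence theorem for this equation beyond the cases supplied by symmetry.

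The difficulty is that the limit $\sigma\to0$ is singular. At wavelengths above $\sigma$ the equation behaves like an elliptic equation of order $2$. Below $\sigma$ it has order $-1$, and naive estimates of the nonlinear terms lose derivatives. We control the short wavelengths by an energy estimate for the eikonal equation. This combines the positivity method of Friedrichs (1958) with a form of velocity averaging (Golse et al. 1988). Existence then follows from the degree argument that Schoen (1991) introduced for the Yamabe equation.

## 2 Least Squares in Euclidean Space

We first recall the linear case. Suppose $y_i\in\mathbb R^n$ is drawn from an isotropic Gaussian with mean $\alpha+t_i\beta$ and known variance $\sigma^2$, independently for $i=1,\dots,N$. The log-likelihood is

$$-N\log (2\pi\sigma^2)^{n/2}-\frac1{2\sigma^2}\sum_{i=1}^N\|y_i-\alpha-t_i\beta\|^2 .$$

The first term does not involve $(\alpha,\beta)$, so maximizing the likelihood is the same as minimizing the sum of squares. Translation invariance explains why that term is constant, but only its constancy is used.

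## 3 Gaussian Errors on a Manifold

Let $(M,g)$ be a closed, connected, smooth Riemannian manifold of dimension $n\ge3$. Fix a smooth nonincreasing function $\chi_0:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1/2]$, is positive exactly on $[0,2)$, and is convex near $2$. We consider two settings for the sample space $X$.

- **(T) Truncated errors.** Here $X=M$ and $\chi(s)=\chi_0(s/r^2)$, where $2r$ is less than the injectivity radius.
- **(U) Untruncated errors.** Here $g$ has negative sectional curvature, $X$ is the universal cover of $M$, $\chi\equiv1$, and $r=\infty$.

Write $d$ for the distance on $X$ and $F(x,y)=d(x,y)^2/2$. The error density centered at $\mu$ is

$$\frac{\chi(F(\mu,y))\,e^{-F(\mu,y)/\sigma^2}}{Z(\mu)},\qquad Z(\mu)=\int_X\chi(F(\mu,y))\,e^{-F(\mu,y)/\sigma^2}\,dv_g(y). \tag{1}$$

In both settings $Z$ is a smooth function on $M$. In (U) this is the density of Fletcher (2013). In (T) the Gaussian profile is unchanged up to distance $r$ and vanishes beyond $2r$.

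### 3.1 Balanced Metrics

Given data $(t_i,y_i)\in\mathbb R\times X$ and a geodesic $\gamma$, put $F_i=F(\gamma(t_i),y_i)$. The least-squares energy and the log-likelihood are

$$E(\gamma)=\sum_i F_i,\qquad l(\gamma)=-\sum_i\log Z(\gamma(t_i))+\sum_i\log\chi(F_i)-\frac{E(\gamma)}{\sigma^2}. \tag{2}$$

Call $\gamma$ *$r$-close* if $d(\gamma(t_i),y_i)\le r$ for all $i$. In (U) every geodesic is $r$-close.

**Definition 1** The metric $g$ is *balanced* at noise level $\sigma$ if $Z$ is constant.

**Proposition 1** *The metric is balanced if and only if, for every data set, $E$ and $-l$ have the same minimizers among $r$-close geodesics. In that case an $r$-close global minimizer of $E$ is a global maximizer of $l$.*

*Proof* If $Z$ is constant, then (2) gives $l\le-N\log Z-E/\sigma^2$, with equality on $r$-close geodesics. This proves the direct implication and the last statement.

Conversely, observe the same point $\mu$ at two different times. The constant geodesic at $\mu$ minimizes $E$. So $\mu$ is a local maximum of $\nu\mapsto-2\log Z(\nu)-d(\nu,\mu)^2/\sigma^2$, and therefore $\nabla Z(\mu)=0$. □

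In (U), differentiating (1) gives $\mathbb E[\mathrm{Log}_\mu Y]=\sigma^2\nabla\log Z(\mu)$. There the balanced metrics are exactly those whose Gaussian errors have mean zero.

### 3.2 Relation to Scalar Curvature

The volume density in normal coordinates is $\theta(x,v)=1-\frac16\mathrm{Ric}(v,v)+O(|v|^3)$ (Gray 1973). Define

$$S_\sigma(g)=\frac6{\sigma^2}\Big(1-\frac{Z}{(2\pi\sigma^2)^{n/2}}\Big).$$

Odd terms integrate to zero against a Gaussian, so

$$S_\sigma(g)=\mathrm{Scal}(g)+O(\sigma^2). \tag{3}$$

For fixed $r$, this is uniform on $C^6$-compact sets of metrics. We put $S_0=\mathrm{Scal}$. It follows from (3) that a smooth limit of metrics balanced at levels $\sigma\to0$ has constant scalar curvature.

## 4 Existence of Balanced Metrics

In this section we prove converses to the last observation. The first result applies to entire conformal classes.

**Theorem 1** *Let $(M,g_0)$ be closed and connected, of dimension $n\ge3$. Assume that the Yamabe constant of $g_0$ is nonpositive, or that $n\le7$, or that $M$ is spin and $n\le24$. Then for every sufficiently small $r>0$ there is $\sigma_0>0$ with the following property. For each $\sigma\in(0,\sigma_0]$ there is a smooth metric $g_\sigma$, conformal to $g_0$, that is balanced at level $\sigma$ in setting (T).*

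*The metrics $g_\sigma$ lie in a $C^\infty$-compact set of Riemannian metrics, and all their limits as $\sigma\to0$ have constant scalar curvature.*

A metric of constant scalar curvature $s_0$ is *nondegenerate* if $s_0/(n-1)$ is not a positive eigenvalue of $-\Delta$. This is automatic when $s_0\le0$.

**Theorem 2** *Let $g_0$ be a nondegenerate metric of constant scalar curvature on a closed connected manifold of dimension $n\ge3$.*

*(a) The conclusion of Theorem 1 holds, with $g_\sigma\to g_0$ in $C^\infty$ as $\sigma\to0$.*

*(b) If $g_0$ has negative sectional curvature, then for all sufficiently small $\sigma$ there are smooth negatively curved metrics $g_\sigma$, conformal to $g_0$, that are balanced at level $\sigma$ in setting (U). They converge to $g_0$ in $C^\infty$.*

### 4.1 Constant Scalar Curvature

By the solution of the Yamabe problem (Lee and Parker 1987), we may assume throughout that $g_0$ has constant scalar curvature $s_0$. The round sphere is homogeneous and hence balanced, so we exclude its conformal class.

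From now on $\nabla$, $\Delta$, and all norms refer to $g_0$ unless another metric is indicated. We write $g=p\,g_0$, where $p>0$ has mean $1$.

We use the compactness theorem of Khuri, Marques and Schoen (2009, Theorem 1.1). Let $L=-\frac{4(n-1)}{n-2}\Delta+s_0$. Suppose that $s_0>0$, that $g_0$ is not conformal to the round sphere, and that either $n\le7$, or $n\le24$ and $M$ is spin. Then for each $\varepsilon>0$, the positive solutions of

$$L\varphi=\varphi^q,\qquad 1+\varepsilon\le q\le\tfrac{n+2}{n-2},$$

are bounded above and below by positive constants.

**Lemma 1** *Under the hypotheses of either theorem, there is a continuous path of operators*

$$P_s(p)=-a_s(p)\Delta p+b_s(p,|\nabla p|^2),\qquad 0\le s\le1,$$

*with smooth coefficients and $a_s>0$, having the following properties.*

*(i) Up to an additive constant, $P_1(p)=\mathrm{Scal}(pg_0)$. Moreover, $P_0(p)=(-a\Delta+b)(p-1)$ for constants $a,b$ such that $-a\Delta+b$ is injective on functions of mean zero.*

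*(ii) In the case of Theorem 1, $\log p$ is bounded in every $C^j$, uniformly over the solutions of $P_s(p)=\mathrm{const}$.*

*(iii) In the case of Theorem 2, the only such solution in a fixed $C^2$-neighborhood of $1$ is $p=1$.*

*Proof* For Theorem 2, take

$$P_s(p)=s^{-1}\big[\mathrm{Scal}\big((1+s(p-1))g_0\big)-s_0\big],\qquad P_0(p)=-((n-1)\Delta+s_0)(p-1).$$

By nondegeneracy, a solution near $1$ satisfies $\|p-1\|_{H^2}\le C\|p-1\|_{C^2}\|p-1\|_{H^2}$. This proves (iii).

For Theorem 1, put $\varphi=p^{(n-2)/4}$. The operator $\varphi^{-q}L\varphi$ is the scalar curvature when $q=\frac{n+2}{n-2}$. First decrease $q$ to $1$, and then join $\varphi^{-1}L\varphi-s_0$ linearly to $-\Delta p$.

On the second part of the path the equation has the form $-a(p)\Delta p+b(p)|\nabla p|^2=\lambda$. Evaluation at the extrema of $p$ gives $\lambda=0$, and the strong maximum principle gives $p=1$.

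On the first part the equation is $L\varphi=\lambda\varphi^q$. If $s_0\le0$, the maximum principle again makes $\varphi$ constant. Suppose $s_0>0$, so that $\lambda>0$, and fix $\varepsilon>0$ with $1+\varepsilon<n/(n-2)$.

For $q\ge1+\varepsilon$, the compactness theorem bounds $\max\varphi/\min\varphi$. For $q\le1+\varepsilon$, rescale $\varphi$ to have mean $1$. Integrating the equation shows that $\lambda\le s_0$ and that $L\varphi$ is bounded in $L^1$. Thus $\varphi$ is bounded in $L^t$ for every $t<n/(n-2)$. Elliptic bootstrapping gives an upper bound for $\varphi$, and the Harnack inequality gives a lower bound.

In both ranges of $q$, elliptic regularity now proves (ii). □

### 4.2 Finite-Dimensional Approximation

For an integer $J$ and a number $K>0$, let $\mathcal O$ be the set of smooth positive $p$ with mean $1$ and $\|\log p\|_{C^J}\le K$. Its *boundary* is the subset where equality holds.

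We arrange that, for every $p\in\mathcal O$, the function $F$ is smooth on $\{d<4r\}$ and satisfies there

$$\mathrm{Hess}_gF\ge\tfrac12g,\qquad \nabla^2F\le c^{-1}(1+d)g,\qquad \nabla^2F+\nabla F\otimes\nabla F\ge c(1+d)g. \tag{4}$$

Derivatives of $F(x,y)$ are always taken in $x$.

In (T), condition (4) holds with $c=1/4$ once $r$ is small in terms of $K$. Indeed, both Hessians equal $g+O(d)$.

In (U), take $K$ small enough that the sectional curvatures lie in a fixed interval $[-b^2,-a^2]$. The Hessian $\mathrm{Hess}_gF$ has radial eigenvalue $1$, and its other eigenvalues lie between $\max(1,ad)$ and $1+bd$. The tensor $\nabla F\otimes\nabla F$ adds $d^2$ in the radial direction. Changing the connection contributes $O(Kd)$. So for small $K$, (4) holds with $c$ depending only on $g_0$.

The parameters are chosen in the following order.

1. With $c$ as above, choose an integer $j_0\ge4$ with $j_0c\ge2+n/(2c)$, and set $J=\max(j_0,2n+5)$.
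2. Choose $K$ so that no solution of $P_s(p)=\mathrm{const}$ lies on the boundary of $\mathcal O$. By Lemma 1, a large $K$ works for Theorem 1 and a small $K$ works for Theorem 2.
3. In (T), choose $r$ small enough for (4).

Let $\mathcal V_\Lambda$ be the span of the eigenfunctions of $-\Delta$ with eigenvalues in $(0,\Lambda]$, and let $\Pi_\Lambda$ be the orthogonal projection onto it. An *approximate solution* is a function $p\in\mathcal O\cap(1+\mathcal V_\Lambda)$ with $\Pi_\Lambda S_\sigma(pg_0)=0$. Since $\Delta$ preserves $\mathcal V_\Lambda$, such a function satisfies

$$\langle S_\sigma(pg_0),\Delta^kp\rangle_{L^2}=0\qquad\text{for all }k\ge1. \tag{5}$$

### 4.3 A Priori Estimates

Constants below may depend on $g_0,K,r,\chi_0$ and the number of derivatives. They never depend on $\sigma$, $\Lambda$, or $p$.

The first estimate says that an approximate solution does not oscillate on scales much finer than $\sigma$.

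**Proposition 2** *There is $\sigma_1>0$ such that every approximate solution with $0<\sigma\le\sigma_1$ satisfies $\|p\|_{C^j}\le C_j\sigma^{-j}$ for all $j$.*

The second estimate expresses the remaining ellipticity. Put

$$a_j=\|(1-\Delta)^{j/2}p\|_{L^2},\qquad \lambda_j=a_{j+1}/a_j .$$

The $a_j$ are bounded below because $p$ has mean $1$. They are log-convex in $j$, so the $\lambda_j$ are nondecreasing.

**Proposition 3** *For every even $k\ge2$, every approximate solution with $0<\sigma\le\sigma_1$ satisfies*

$$(1+\sigma\lambda_{k+2})^{-3}\le C_k\big(\lambda_{k+1}^{-1}+\sigma+\sigma^2\lambda_{k+2}\big). \tag{6}$$

These propositions are proved in Appendices A and B. Together they give bounds that are uniform in $\sigma$.

**Corollary 1** *Approximate solutions with $0<\sigma\le\sigma_1$ are uniformly bounded in every $C^j$.*

*Proof* By Proposition 2 it suffices, for each $j$, to consider arbitrarily small $\sigma$. The same proposition gives $\lambda_j^{5j}\le a_{6j}/a_j\le C\sigma^{-6j}$, so $\lambda_j\le C_j\sigma^{-6/5}$.

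The left side of (6) is therefore at least a constant times $\sigma^{3/5}$, while the last two terms on the right are $O(\sigma^{4/5})$. Hence $\lambda_{k+1}\le C_k\sigma^{-3/5}$ for every even $k$. By monotonicity, a bound of this form holds for every $\lambda_j$.

Insert the improved bound into (6). The left side is now bounded below, and so $\lambda_{k+1}\le C_k$. Since $a_0$ is bounded, all the $a_j$ are bounded. □

### 4.4 Proof of the Theorems

*Proof (Theorems 1 and 2)* Consider the maps $p\mapsto\Pi_\Lambda P_s(p)$ and $p\mapsto\Pi_\Lambda S_\sigma(pg_0)$ from $\mathcal O\cap(1+\mathcal V_\Lambda)$ to $\mathcal V_\Lambda$. By (3) they form one continuous homotopy, in which $s$ runs from $0$ to $1$ and then $\sigma$ increases from $0$.

The zeros of $\Pi_\Lambda P_s$ are also uniformly bounded in every $C^j$. Indeed, such a zero satisfies $\langle\Delta^mP_s(p),\Delta^{m+1}p\rangle=0$. The product estimates recalled in Appendix B give

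$$\Delta^mP_s(p)=-a_s(p)\Delta^{m+1}p+O_{L^2}(a_{2m+1}).$$

Thus $a_{2m+2}\le Ca_{2m+1}$, and interpolation bounds $a_{2m+2}$.

We claim that for some $\sigma_0>0$ and all large $\Lambda$, the homotopy up to $\sigma_0$ has no zero on the boundary of $\mathcal O$. Otherwise there are boundary zeros with $\Lambda\to\infty$, at parameters $s\in[0,1]$ or $\sigma\to0$. By the preceding paragraph and Corollary 1, a subsequence converges in $C^\infty$. Its limit lies on the boundary and, by (3), solves $P_s(p)=\mathrm{const}$ for some $s$. This contradicts the choice of $K$.

At $s=0$ the map is an affine isomorphism vanishing at $p=1$, so its Brouwer degree is $\pm1$. Hence an approximate solution exists for every $\sigma\le\sigma_0$ and every large $\Lambda$.

Fix $\sigma$ and let $\Lambda\to\infty$. By Corollary 1, a subsequence converges smoothly to some $p_\sigma\in\mathcal O$. The function $S_\sigma(p_\sigma g_0)$ is orthogonal to every nonconstant eigenfunction, so it is constant. Thus $g_\sigma=p_\sigma g_0$ is balanced.

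The bounds of Corollary 1 pass to $p_\sigma$, which gives the asserted compactness. By (3), every limit as $\sigma\to0$ has constant scalar curvature. In Theorem 2, Lemma 1(iii) identifies that limit as $g_0$. □

## 5 Examples

### 5.1 Closed Manifolds

Every closed manifold of dimension at least three has a metric of constant negative scalar curvature (Aubin 1970). The balanced condition is preserved when $(g,r,\sigma)$ is replaced by $(\tau^2g,\tau r,\tau\sigma)$. Theorem 1 therefore shows that there is no topological obstruction.

**Corollary 2** *For every closed connected manifold of dimension at least three and every $\sigma>0$, there are a smooth metric and a radius $r$ that are balanced at level $\sigma$ in setting (T). The ratio $r/\sigma$ can be taken arbitrarily large.*

This includes manifolds that carry no locally homogeneous metric, such as the connected sum of two 3-tori.

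The metrics of Theorem 1 are also nearly balanced for the untruncated density on $M$. Removing the cutoff multiplies $Z$ by $1+O(e^{-r^2/4\sigma^2})$, uniformly in $\mu$. By comparison, (3) shows that $\log Z$ varies by an amount of order $\sigma^2$ for any fixed metric of nonconstant scalar curvature.

### 5.2 Negative Curvature

**Corollary 3** *For every $n\ge3$ and $\sigma>0$ there is a complete, simply connected, negatively curved $n$-manifold with discrete isometry group on which least-squares geodesic regression is exactly maximum likelihood estimation, for all data and for the untruncated Gaussian errors of level $\sigma$.*

*Proof* Take a closed hyperbolic $n$-manifold (Borel 1963) and a small perturbation of its metric that is not locally conformally flat. By the implicit function theorem, this perturbation is conformal to a nearby metric $g_0$ of constant scalar curvature. Apply Theorem 2(b).

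For small noise levels, the resulting metric is strictly quarter-pinched and not conformally flat, so it is not locally symmetric. The universal cover of a closed negatively curved manifold is either symmetric or has discrete isometry group (Eberlein 1982). Rescale to reach the prescribed $\sigma$, and apply Proposition 1. □

Theorem 2(b) is not restricted to perturbations of symmetric spaces. For example, it applies to the negatively curved Einstein four-manifolds of Fine and Premoselli (2020).

## 6 Discussion

At a fixed noise level, the equivalence of least squares and maximum likelihood is one scalar condition on the metric. We have shown that for small noise a conformal change can meet this condition, under the hypotheses of Theorems 1 and 2. The geometry that emerges in the limit is that of constant scalar curvature.

Several questions remain. The metric $g_\sigma$ depends on $\sigma$, so the results do not cover joint estimation of the trend and an unknown variance. We have not proved that $g_\sigma$ is unique, nor treated noise that is large relative to the curvature. On closed manifolds the cutoff keeps the density away from the cut locus, where the estimates of Appendix A are unavailable. We do not know whether it can be removed there. Finally, the dimension restrictions in Theorem 1 enter only through the compactness theorem for the Yamabe equation.

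## Appendix A: Proof of Proposition 2

Replace $g_0$ and $g$ by $\sigma^{-2}g_0$ and $\sigma^{-2}g$, where $\sigma\le1$. Until the last step, all quantities refer to the rescaled metrics. The background has bounded geometry, uniformly in $\sigma$, and (4) holds with $1+d$ replaced by $w=1+\sigma d$.

Integrals over $M$ are divided by its volume, and $\|\cdot\|_j$ is the corresponding $H^j$ norm. The symbol $\iint$ denotes this average over $x\in M$ of the integral over $y\in X$ against $dv_g(y)$. In (U) the integrands are invariant under deck transformations. So we may equally let $y$ range over a fundamental domain and $x$ over $X$.

The normalizing factor is now

$$Z=\int\kappa(F)\,dv_g(y),\qquad \kappa(s)=\chi(\sigma^2s)e^{-s}.$$

Put $\omega_*=-\kappa'\ge0$. Since $\chi'\le0$ and $\chi''\ge-C\chi$, the function $\omega_*$ is nonincreasing for small $\sigma$. Choose $\sigma_1\le\min(1,r/4)$ so that this holds for $\sigma\le\sigma_1$.

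A nonnegative function $h$ on $\mathbb R$ with bounded second derivative satisfies $(h')^2\le Ch$. Applying this to $h=e^s\omega_*$ gives

$$(\kappa'')^2\le Ce^{-s}\omega_*. \tag{7}$$

We also use the nonincreasing weights $\omega_\beta(s)=\psi(\sigma^2s)e^{-\beta s}$ for $\beta>0$. In (T), $\psi$ is a smooth nonincreasing cutoff that equals $1$ on the support of $\chi$ and is supported in $[0,8r^2)$. In (U), $\psi\equiv1$. Each derivative of $\kappa$ is bounded by a multiple of $\omega_1$, and $(1+d)^a\omega_\beta(F)\le C\omega_{\beta/2}(F)$. Since $n\ge3$ and volume growth is at most exponential,

$$\int_X\frac{\omega_\beta(F)}F\,dv_g(y)\le C_\beta .$$

**The Eikonal Equation:** Let $V=\nabla F$, so that $\frac12|V|^2=pF$. Differentiate this identity $j\ge3$ times. With $T=\nabla^jF$, we obtain

$$\nabla_VT+\mathcal HT-pT=F\,\nabla^jp+Y_j. \tag{8}$$

Here $\mathcal H$ is the sum of the actions of $\nabla^2F$ on the $j$ slots of $T$. The remainder $Y_j$ is a sum of products of two derivatives of $F$ or $p$. Their orders are at most $j-1$, and their total order is at most $j+2$. The coefficients are constants or derivatives of the background curvature of order at most $j-2$.

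We first derive a pointwise bound:

$$\|p\|_{C^\ell}\le C\quad\Longrightarrow\quad|\nabla^jF|\le C'(1+d)^a\quad(j\le\ell), \tag{9}$$

where $a$ depends on $\ell$. For $j\le2$ this follows from (4). For $j\ge3$, use (8) with $g$ itself as the background, so that the conformal factor is $1$. Then $V=d\,\partial_d$, and $\mathcal H-1\ge\frac12$ by (4). Along each geodesic from $y$,

$$d\,\partial_d|T|+\tfrac12|T|\le|Y_j|.$$

Since $T$ is bounded near $y$, this bounds $|T|$ by twice the supremum of $|Y_j|$ along the segment. Induction on $j$, followed by a change of connection, proves (9).

We now assume that $\|p\|_{C^\ell}\le C_\ell$ for some $\ell\ge J$. This holds for $\ell=J$, and we will deduce it for $\ell+1$. Put $k=2\ell-2$. Let $L_j$ denote any quantity bounded by

$$C(1+d)^a\Big(1+\sum_{i\le j}\big(|\nabla^iF|+|\nabla^ip|\big)\Big).$$

In a product of total order at most $k+2$, at most one factor has order above $\ell$. Hence (9) gives $Y_j=L_{j-1}$ for $j\le k$.

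**The Energy Inequality:** Let $j_0\le j\le k$, and let $\omega$ be $\omega_*(F)$ or $\omega_\beta(F)$. Multiply (8) by $\omega T/F$ and integrate. We have

$$\mathrm{div}(\omega V/F)=2p\,\omega'+(\omega/F)(\Delta F-2p),\qquad\omega'\le0 .$$

The flux through a sphere of radius $\epsilon$ about $y$ is $O(\epsilon^{n-2})$, so it vanishes in the limit. There is no flux at infinity, by (9) applied to the smooth function $p$. Therefore

$$\iint\frac\omega F\Big(\langle\mathcal HT,T\rangle-\tfrac12\Delta F\,|T|^2\Big)\le\iint\omega\langle T,\nabla^jp\rangle+\iint\frac\omega F\,|Y_j||T| .$$

The contraction of $T$ with $V$ in the first slot is $\nabla_V\nabla^{j-1}F$. By (8) at order $j-1$, this is $L_{j-1}$. Contractions in the other slots differ from it by curvature terms, so they too are $L_{j-1}$. By (4) and the choice of $j_0$,

$$\langle\mathcal HT,T\rangle-\tfrac12\Delta F\,|T|^2\ge pw\Big(jc-\frac n{2c}\Big)|T|^2-L_{j-1}^2\ge2p|T|^2-L_{j-1}^2 .$$

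We conclude that

$$\iint\frac\omega F\,p\,|\nabla^jF|^2\le\iint\omega\langle\nabla^jF,\nabla^jp\rangle+\iint\frac\omega F\,L_{j-1}^2 . \tag{10}$$

It follows by induction that, for every $\beta>0$ and $j\le k$,

$$\iint\frac{\omega_\beta}F\,L_j^2\le C\big(1+\|p\|_j^2\big). \tag{11}$$

For $j<j_0$ this follows from (9). For $j\ge j_0$, apply the Cauchy–Schwarz inequality to the first term on the right of (10), and absorb polynomial factors by decreasing $\beta$. In particular, (11) gives $\|Z\|_{k-1}\le C(1+\|p\|_{k-1})$.

**Use of the Balancing Equation:** Set

$$I=\iint\frac{\omega_*}F\,|\nabla^kF|^2 .$$

The operator $(\nabla^*)^k\nabla^k-(-\Delta)^k$ has order at most $2k-2$. So (5) gives

$$|\langle\nabla^kZ,\nabla^kp\rangle|\le C\|Z\|_{k-1}\|p\|_{k-1}\le C\big(1+\|p\|_{k-1}^2\big).$$

Write $\nabla^k[\kappa(F)]=-\omega_*\nabla^kF+U$. The tensor $U$ involves derivatives of $F$ of order at most $k-1$. That order occurs only in terms of the form $\kappa''\,\nabla F\otimes\nabla^{k-1}F$. Hence

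$$|\nabla^*U|\le C|\kappa''|\,d\,|\nabla^kF|+\omega_1L_{k-1}.$$

Integrate by parts in the term containing $U$, and use (7) and (11). This gives

$$\begin{aligned}\iint\omega_*\langle\nabla^kF,\nabla^kp\rangle&=-\langle\nabla^kZ,\nabla^kp\rangle+\iint\langle\nabla^*U,\nabla^{k-1}p\rangle\\&\le CI^{1/2}\|p\|_{k-1}+C\big(1+\|p\|_{k-1}^2\big).\end{aligned}$$

Together with (10) and (11), we obtain

$$I\le C\big(1+\|p\|_{k-1}^2\big). \tag{12}$$

**Averaging over Directions:** We next prove a reverse inequality with an arbitrarily small constant. Cover $M$ by coordinate balls $B$ of a fixed small radius whose doubles have bounded overlap. If $B$ has center $x_0$, let $\mathcal A=\{y:1\le d(x_0,y)\le3\}$. In (U) we use a lift of $B$. On $2B\times\mathcal A$, the weight $\omega_*/F$ is bounded below.

Let $f$ be a component of $\nabla^{k-1}p$, and let $h_y$ be the same component of $\nabla^{k-1}F(\cdot,y)$. Equation (8) at order $k-1$ reads

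$$f=v_y\cdot\partial h_y+e_y,\qquad v_y=V/F,\qquad|e_y|\le C|\nabla^{k-1}F|+L_{k-2}.$$

The left side does not depend on $y$. The fields $v_y$ are bounded in $C^1$, and $v_y(x)$ is a multiple of $\mathrm{Log}_xy$. So for $x\in2B$, $\zeta\ne0$ and small $\eta$, the set

$$\mathcal A(x,\zeta)=\{y\in\mathcal A:|v_y(x)\cdot\zeta|\le\eta|\zeta|\}$$

has volume at least $\eta/C$.

Choose smooth functions $\phi_i\ge0$ with $\sum\phi_i^2=1$ on $B$ and $\sum\phi_i^2\le1$ everywhere. Take them supported in $2B$, within distance $\eta$ of points $x_i$. Then

$$\phi_if=v_y(x_i)\cdot\partial(\phi_ih_y)+e_{y,i},\qquad|e_{y,i}|\le C\eta\,\phi_i|\partial h_y|+C_\eta\mathbf 1_{2B}\big(|h_y|+|e_y|\big).$$

Take Fourier transforms. For each frequency $\zeta$, average the squared identity over $y\in\mathcal A(x_i,\zeta)$:

$$|\widehat{\phi_if}(\zeta)|^2\le\frac C\eta\int_{\mathcal A}\Big(\eta^2|\zeta|^2|\widehat{\phi_ih_y}(\zeta)|^2+|\widehat{e_{y,i}}(\zeta)|^2\Big)dy .$$

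Integrating in $\zeta$ and summing over $i$ yields

$$\|f\|_{L^2(B)}^2\le C\eta\int_{\mathcal A}\|\partial h_y\|_{L^2(2B)}^2\,dy+C_\eta\int_{\mathcal A}\Big(\|h_y\|^2_{L^2(2B)}+\|e_y\|^2_{L^2(2B)}\Big)dy .$$

On $2B$, interpolation gives $\|F\|_{H^{k-1}}^2\le\epsilon\|\nabla^kF\|_{L^2}^2+C_\epsilon$ for every $\epsilon>0$. Choose $\epsilon$ small in terms of $\eta$, sum over the balls, and divide by the volume:

$$\|p\|_{k-1}^2\le C\eta\,I+C_\eta\big(1+\|p\|_{k-2}^2\big).$$

Insert (12), take $\eta$ small, and interpolate the last norm. The result is $\|p\|_{k-1}\le C$.

**The Induction:** In the original scale, we have proved $\|p\|_{H^{2\ell-3}}\le C\sigma^{-(2\ell-3)}$. We also have $\|p\|_{H^J}\le C$. Since $J\ge2n+5$, the index $\ell+1+n$ lies in the lower half of the interval $[J,2\ell-3]$. Sobolev embedding and interpolation give

$$\|p\|_{C^{\ell+1}}\le C\|p\|_{H^{\ell+1+n}}\le C\sigma^{-(2\ell-3)/2}\le C\sigma^{-(\ell+1)} .$$

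This is the rescaled hypothesis for $\ell+1$. No further restriction on $\sigma$ was needed, so the proposition holds for all $j$. □

## Appendix B: Proof of Proposition 3

We work in the original scale. Write $k=2m$ and

$$\delta=a_{k+1}+\sigma a_{k+2}+\sigma^2a_{k+3}.$$

We use two standard consequences of the Gagliardo–Nirenberg inequalities (Moser 1966):

$$\begin{aligned}\|fh\|_{H^k}&\le C\big(\|f\|_\infty\|h\|_{H^k}+\|f\|_{H^k}\|h\|_\infty\big),\\ \|f\circ\Phi\|_{H^k}&\le C\big(\|f\|_{H^k}+\|f\|_{C^1}\|\Phi\|_{H^k}\big).\end{aligned} \tag{13}$$

In the second, $\Phi$ is an embedding of a coordinate ball with $D\Phi$ and its inverse bounded. The sup norms that occur below involve at most four derivatives of $p$, so they are bounded on $\mathcal O$.

By Proposition 2 and (9), the part of $Z$ coming from distances above any fixed $\rho>0$, cut off smoothly, is $O(\sigma^N)$ in every $C^j$, for every $N$. We may therefore insert or remove cutoffs at distance $\rho$ in the Gaussian integrals below, and we will not display them.

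**Expansion of the Volume Density:** In a coordinate ball, let $Q(x)=g(x)^{-1/2}$, and let $\xi$ be a standard Gaussian vector. Put $z=\sigma\xi$ and $v=Q(x)z$. Then

$$S_\sigma(x)=\frac6{\sigma^2}\,\mathbb E\big[1-\theta(x,v)\big].$$

Fix $z$ with $|z|\le\rho$, and regard $\gamma(t)=\mathrm{Exp}_x(tv)$, $0\le t\le1$, as a function of $x$. For small $\rho$ this map is $C^1$-close to a translation. Apply (13) and Gronwall's inequality to the geodesic equation:

$$\|\gamma(t)-x-tv\|_{H^k}+\|\gamma'(t)-v\|_{H^k}\le C|z|^2a_{k+1}. \tag{14}$$

The corresponding $C^1$ norms are $O(|z|^2)$. In the same way, the parallel frame along $\gamma$ with initial value $Q(x)$ has $H^k$ norm at most $Ca_{k+1}$. In this frame the Jacobi operator $\mathcal R(t)$ satisfies

$$\|\mathcal R\|_\infty\le C|z|^2,\qquad\|\mathcal R\|_{H^k}\le C|z|^2a_{k+2}.$$

Now $\theta=\det A(1)$, where

$$A(t)=t\,\mathrm{Id}-\int_0^t(t-s)\mathcal R(s)A(s)\,ds .$$

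Substitute this equation into itself and expand the determinant. By (13), the terms that are at least quadratic in $\mathcal R$ have $H^k$ norm $O(|z|^4a_{k+2})$. So, up to an error of that size,

$$1-\theta=\int_0^1t(1-t)\,\mathrm{Ric}_{\gamma(t)}(\gamma',\gamma')\,dt .$$

By (13) and (14), replacing $\gamma'$ by $v$ costs $O(|z|^3a_{k+2})$ in $H^k$. Replacing $\gamma(t)$ by $x+tv$ costs $O(|z|^4a_{k+3})$.

Up to terms involving at most one derivative of $p$,

$$\mathrm{Ric}_{ij}=-\frac1{2p}\Big((n-2)\,\partial_i\partial_jp+g_{ij}\,g^{ab}\partial_a\partial_bp\Big).$$

The omitted terms cost $O(|z|^2a_{k+1})$. Evaluating the coefficients at $x$ instead of $x+tv$ costs $O(|z|^3a_{k+2})$. After taking expectations and dividing by $\sigma^2$, all these errors are $O(\delta)$ in $H^k$.

**The Main Term:** Extend $p$ outside a larger coordinate ball by a fixed cutoff, and put

$$G_\tau f(x)=\mathbb E\,f(x+\tau Q(x)\xi).$$

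For fixed $x$, choose linear coordinates in which $g(x)$ is the identity, and let $D$ be their flat Laplacian. Gaussian integration by parts gives

$$\mathbb E\Big[\big((n-2)\partial_i\partial_jp+\delta_{ij}Dp\big)(x+\tau\xi)\,\xi^i\xi^j\Big]=(n-1)\big(2G_\tau Dp+\tau^2G_\tau D^2p\big).$$

Since $\partial_\tau G_\tau=\tau G_\tau D$, multiplying the right side by $t$ and putting $\tau=t\sigma$ gives $(n-1)\,\partial_t(t^2G_{t\sigma}Dp)$. Integrating by parts against $1-t$, we find

$$S_\sigma=-\frac{3(n-1)}{p}\,g^{ij}\int_0^1t^2\,G_{t\sigma}(\partial_i\partial_jp)\,dt+O_{H^k}(\delta).$$

Apply $\Delta^m$, and use (13) again. Terms in which a derivative falls on an outer coefficient are $O(a_{k+1})$ in $L^2$. Terms in which a derivative falls on $Q$ inside $G_{t\sigma}$ are $O(\sigma a_{k+2})$. Moving the coefficients of $\Delta$ inside $G_{t\sigma}$ also costs $O(\sigma a_{k+2})$.

Finally, $G_\tau$ is the first term of Levi's parametrix for the heat operator $H_\tau=\exp(\tau^2\Delta_g/2)$ (Friedman 1964, Chap. 1). The difference of their kernels is bounded by $C\tau$ times a Gaussian of width $C\tau$, uniformly on $\mathcal O$. Its operator norm on $L^2$ is thus $O(\tau)$.

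With $f=\Delta^{m+1}p$, we obtain the global formula

$$\Delta^mS_\sigma=-\frac{3(n-1)}{p^2}\int_0^1t^2\,H_{t\sigma}f\,dt+O_{L^2}(\delta). \tag{15}$$

**Positivity:** By (5), the left side of (15) is orthogonal to $f$. Put $q=p^{-1-n/4}$ and $h=qf$. The Gaussian bound on the heat kernel shows that $[H_{t\sigma},q]$ has norm $O(\sigma)$. Changing the volume form to that of $g$, we get

$$\int_0^1t^2\langle H_{t\sigma}h,h\rangle_g\,dt\le C\delta\,\|f\|_{L^2}.$$

The spectral theorem and Jensen's inequality give

$$\langle H_{t\sigma}h,h\rangle_g\ge\|h\|_g^2\exp\Big(-\frac{t^2\sigma^2\|\nabla h\|_g^2}{2\|h\|_g^2}\Big).$$

Elliptic regularity gives $a_{k+2}\le C_0(\|f\|_{L^2}+a_0)$. If $a_{k+2}\le2C_0a_0$, then $\lambda_{k+1}$ is bounded and (6) is immediate.

Otherwise $\|f\|_{L^2}$ is comparable to $a_{k+2}$, and $\|\nabla h\|_g\le C\lambda_{k+2}\|h\|_g$. Restricting the integral to $t\le(1+\sigma\lambda_{k+2})^{-1}$ yields

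$$(1+\sigma\lambda_{k+2})^{-3}a_{k+2}\le C\delta .$$

Division by $a_{k+2}$ gives (6). □

## References

Aubin, T. (1970). Métriques riemanniennes et courbure. *Journal of Differential Geometry*, *4*, 383–424.

Borel, A. (1963). Compact Clifford–Klein forms of symmetric spaces. *Topology*, *2*, 111–122.

Chen, H., Tan, Y., Huang, C., Zhu, H., & Sun, Q. (2026). Mixture of geodesic factor analyzers on Riemannian homogeneous spaces. arXiv:2608.06971.

Donaldson, S. K. (2001). Scalar curvature and projective embeddings, I. *Journal of Differential Geometry*, *59*, 479–522.

Eberlein, P. (1982). Isometry groups of simply connected manifolds of nonpositive curvature II. *Acta Mathematica*, *149*, 41–69.

Fine, J., & Premoselli, B. (2020). Examples of compact Einstein four-manifolds with negative curvature. *Journal of the American Mathematical Society*, *33*, 991–1038.

Fletcher, P. T. (2013). Geodesic regression and the theory of least squares on Riemannian manifolds. *International Journal of Computer Vision*, *105*, 171–185.

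Friedman, A. (1964). *Partial differential equations of parabolic type*. Englewood Cliffs: Prentice-Hall.

Friedrichs, K. O. (1958). Symmetric positive linear differential equations. *Communications on Pure and Applied Mathematics*, *11*, 333–418.

Golse, F., Lions, P.-L., Perthame, B., & Sentis, R. (1988). Regularity of the moments of the solution of a transport equation. *Journal of Functional Analysis*, *76*, 110–125.

Gray, A. (1973). The volume of a small geodesic ball of a Riemannian manifold. *Michigan Mathematical Journal*, *20*, 329–344.

Khuri, M. A., Marques, F. C., & Schoen, R. M. (2009). A compactness theorem for the Yamabe problem. *Journal of Differential Geometry*, *81*, 143–196.

Kowalski, O., & Vanhecke, L. (1982). Ball-homogeneous and disk-homogeneous Riemannian manifolds. *Mathematische Zeitschrift*, *180*, 429–444.

Lee, J. M., & Parker, T. H. (1987). The Yamabe problem. *Bulletin of the American Mathematical Society*, *17*, 37–91.

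Moser, J. (1966). A rapidly convergent iteration method and non-linear partial differential equations, I. *Annali della Scuola Normale Superiore di Pisa*, *20*, 265–315.

Pennec, X. (2006). Intrinsic statistics on Riemannian manifolds: Basic tools for geometric measurements. *Journal of Mathematical Imaging and Vision*, *25*, 127–154.

Said, S. (2021). Statistical models and probabilistic methods on Riemannian manifolds. arXiv:2101.10855.

Said, S., Bombrun, L., Berthoumieu, Y., & Manton, J. H. (2017). Riemannian Gaussian distributions on the space of symmetric positive definite matrices. *IEEE Transactions on Information Theory*, *63*, 2153–2170.

Schoen, R. M. (1991). On the number of constant scalar curvature metrics in a conformal class. In *Differential geometry: A symposium in honor of Manfredo do Carmo* (pp. 311–320). Harlow: Longman.
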